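\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\ind}{\bm{1}}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\U}{\bm{U}}
\newcommand{\T}{\bm{T}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\tod}{\overset{D}{\to}}

\title{\bf Multi-threshold Change Plane Model:\\ A Short Proof of the Oracle Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Li, Li and Jin (2018): the penalized smoothed least squares estimator in a regression with several parallel change planes is sparse and asymptotically normal. The proof rests on one explicit random variable per observation. This variable satisfies Lindeberg's condition, and its square and cube bound the second and third derivatives of the squared residual. The rescaled loss is therefore strongly convex near the truth, which yields the rates, the sparsity and the joint limit law together. The only limit theorem quoted is that of Lindeberg and Feller. The statement printed in 2018 has an incorrect covariance for the plane parameters and lacks some hypotheses, as we show by examples. We prove all its conclusions in corrected form, for any number of thresholds and the whole original class of penalties.
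\end{abstract}

\section{Introduction}

In many clinical studies the effect of a treatment differs between groups of patients that are not known beforehand. A change plane model describes such groups by cutting a linear score of the covariates at unknown levels \citep{fan2017}. The least squares estimator of the plane has a nonstandard limit \citep{kang2022}. Normal limits can be recovered by replacing each indicator with a distribution function at a small bandwidth $h$, as \citet{horowitz1992} did for the maximum score estimator.

\citet{llj2018}, abbreviated LLJ below, applied this device to several parallel planes and added a penalty on the regression coefficients. Their main result is their Theorem 3, which concerns the local minimizer supplied by their Theorem 2. It asserts that, when $nh^2\to0$, the zero coefficients are estimated as zero, while the other coefficients and the planes have independent normal limits at the rates $\sqrt n$ and $\sqrt{n/h}$.

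The closest earlier arguments treat one plane without a penalty. \citet{seo2007} prove consistency, then show that the error in the plane is $o_p(h)$, and then expand the score. They need $\log n/(nh^2)\to0$. \citet{mukherjee2020} reach the range $nh\to\infty$, $nh^2\to0$ for a related criterion. They use an empirical process rate theorem, a study of the population minimizer, and a block-by-block analysis of the Hessian at a random intermediate point. \citet{takeishi2021} shortens the rate step in a Cox model by a maximal inequality, and \citet{ohnishi2026} obtain Bayesian analogues for bounded covariates and Gaussian errors. Part of the work in these papers goes into excluding distant optima, which the theorem of LLJ does not require.

The proof given here is simpler in three respects. First, a single pathwise inequality (Lemma \ref{lem:env}) controls the whole Hessian, for all thresholds and both rates at once. Although it bounds third derivatives, it needs no moments of higher order than those in the limiting covariance. Second, expectations are computed only at the true parameter, so no uniform law of large numbers or maximal inequality is needed. Third, there is no preliminary consistency or rate argument. Once the loss is known to be locally strongly convex, the penalty and the unit norm constraint take a few lines each.

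Several ideas are borrowed. Getting consistency and normality together from convexity, with a third-order remainder controlled through Lindeberg's condition, follows \citet{hjort1993}; related derivative bounds underlie self-concordant analysis \citep{ostrovskii2018}. The penalty is handled as in \citet{fanli2001} and \citet{fanlv2011}. The kernel integrals are of the kind computed by \citet{horowitz1992} and \citet{seo2007}. Our contribution is the envelope that makes these ideas apply to a nonconvex loss with a vanishing bandwidth.

Section \ref{sec:mcpl} states the model and the results. The theorem cannot be proved exactly as printed in LLJ, and Section \ref{sec:comp} lists the changes and explains why they are needed. Section \ref{sec:dis} is a brief discussion. The Appendix contains the complete proof and does not depend on Section \ref{sec:comp}. All comparisons refer to the 2018 preprint; we have not seen its supplement or the later journal version.

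We write $\|\cdot\|$ for the Euclidean norm of a vector or array, $\nabla^k$ for the array of $k$th derivatives, and $\ind(\cdot)$ for an indicator. The standard normal distribution function and density are $\Phi$ and $\phi$. The letters $c$ and $C$ denote positive nonrandom constants that do not depend on $n$ and may change from line to line.

\section{Multi-threshold change planes}\label{sec:mcpl}

\subsection{Model and estimation}

The data are $n$ independent copies of $(Y,\X,\Z)$, where $\X\in\mathbb R^p$, $\Z\in\mathbb R^d$ and
\[
Y=\X^\tr\bm\beta+\sum_{j=1}^s\X^\tr\bm\delta_j\ind(W>a_j)+\epsilon,
\qquad W=\Z^\tr\bm\theta .
\]
Here $\|\bm\theta\|=1$ and $-\infty=a_0<a_1<\dots<a_s$. The vectors $\X$ and $\Z$ may overlap. Put $\bm\gamma=(\bm\beta^\tr,\bm\delta_1^\tr,\dots,\bm\delta_s^\tr)^\tr$ and $\bm a=(a_1,\dots,a_s)^\tr$. The true parameter $\bm\eta=(\bm\gamma,\bm a,\bm\theta)$ is fixed, and a bar marks a candidate value. As in Theorems 2 and 3 of LLJ, the fitted number of thresholds equals $s$. The smoothed loss and its penalized version are
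\begin{align*}
L_n^*(\bar{\bm\eta})&=\frac1n\sum_{i=1}^n\Big[Y_i-\X_i^\tr\bar{\bm\beta}-\sum_{j=1}^s\X_i^\tr\bar{\bm\delta}_j\,\Phi\Big(\frac{\Z_i^\tr\bar{\bm\theta}-\bar a_j}{h}\Big)\Big]^2,\\
Q_n^*(\bar{\bm\eta})&=L_n^*(\bar{\bm\eta})+\sum_kp_{\lambda_n}(|\bar\gamma_k|).
\end{align*}
Local minimizers are always taken subject to $\|\bar{\bm\theta}\|=1$.

\subsection{Asymptotic Properties}

Let $\XX$ stack the vectors $\X\ind(W>a_j)$, $0\le j\le s$, and let $\Upsilon=E\XX\XX^\tr$. With $\bm e_j$ the $j$th unit vector of $\mathbb R^s$, define
\[
D_j=\X^\tr\bm\delta_j,\quad
\U_j=\begin{pmatrix}-\bm e_j\\ \Z\end{pmatrix},\quad
\Delta=1+\sum_{j=1}^s|D_j|,\quad
M=\|\X\|^2+\Delta^4(1+\|\Z\|^2).
\]
We assume that $W$ has a density $f_W$ and write $E_wR=f_W(w)E(R\mid W=w)$. Put $\kappa(t)=\ind(t>0)-\Phi(t)$, $\Pi=\int\kappa^2\phi^2$ and $\bm P=\diag(I_s,I_d-\bm\theta\bm\theta^\tr)$. The limit law involves the matrices
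\begin{gather*}
\bm A_j=E_{a_j}(D_j^2\U_j\U_j^\tr),\qquad
\bm B_j=E_{a_j}(D_j^4\U_j\U_j^\tr),\\
\bm V=\sqrt{\frac2\pi}\sum_{j=1}^s\bm A_j,\qquad
\bm\Sigma=4\sum_{j=1}^s\Big(\frac{\sigma^2}{2\sqrt\pi}\bm A_j+\Pi\bm B_j\Big).
\end{gather*}

\begin{condition}\label{c:err}
$E(\epsilon\mid\X,\Z)=0$, $E(\epsilon^2\mid\X,\Z)=\sigma^2$ and $E(\epsilon^4\mid\X,\Z)\le C$.
\end{condition}

\begin{condition}\label{c:id}
The parameter space contains every $\bar{\bm\eta}$ near $\bm\eta$ with $\|\bar{\bm\theta}\|=1$. The matrix $\Upsilon$ is positive definite, and $\bm V$ is positive definite on the range of $\bm P$.
\end{condition}

\begin{condition}\label{c:pen}
The penalty $p_\lambda$ is continuous and nonnegative on $[0,\infty)$, vanishes at $0$ and has right derivative $\lambda$ there. It is constant on $[\nu\lambda,\infty)$ for some fixed $\nu$.
\end{condition}

\begin{condition}\label{c:mom}
(a) $EM<\infty$, and on some neighborhood $\mathcal N$ of $\{a_1,\dots,a_s\}$,
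\[
\sup_{w\in\mathcal N}E_wM<\infty,\qquad
\lim_{K\to\infty}\sup_{w\in\mathcal N}E_w\{M\ind(M>K)\}=0 .
\]
(b) As $w\to a_j$, $E_w(D_j^2\U_j\U_j^\tr)=\bm A_j+O(|w-a_j|)$ and $E_w(D_j^4\U_j\U_j^\tr)\to\bm B_j$.
\end{condition}

\begin{condition}\label{c:h}
$nh\to\infty$ and $nh^2\to0$.
\end{condition}

\begin{remark}
Condition \ref{c:pen} covers SCAD \citep{fanli2001} and MC+ \citep{zhang2010}. Condition \ref{c:mom} allows unbounded covariates. It holds for jointly normal covariates, with or without an intercept, because their conditional moments are polynomials in $w$.
\end{remark}

The first result corresponds to Theorem 2 of LLJ.

\begin{theorem}\label{thm:rate}
Assume Conditions \ref{c:err}--\ref{c:h} and $\lambda_n\to0$. There is a sequence $\hat{\bm\eta}^*$ which, with probability tending to one, is a local minimizer of $Q_n^*$, and which satisfies
\[
\|\hat{\bm\gamma}^*-\bm\gamma\|=O_p(n^{-1/2}),\qquad
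\|\hat{\bm a}^*-\bm a\|+\|\hat{\bm\theta}^*-\bm\theta\|=O_p(\sqrt{h/n}).
\]
The same is true with $L_n^*$ in place of $Q_n^*$.
\end{theorem}

Let $\mathcal G=\{k:\gamma_k\ne0\}$. The subscripts $(1)$ and $(2)$ select the coordinates in $\mathcal G$ and outside $\mathcal G$, and $\Upsilon_{11}$ is the $\mathcal G\times\mathcal G$ block of $\Upsilon$. The main result is the corrected form of Theorem 3 of LLJ.

\begin{theorem}\label{thm:main}
Assume Conditions \ref{c:err}--\ref{c:h}, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. The local minimizer of $Q_n^*$ in Theorem \ref{thm:rate} can be chosen with the following properties.
\begin{itemize}
\item[(a)] Sparsity: $P(\hat{\bm\gamma}^*_{(2)}=\bm0)\to1$.
\item[(b)] Asymptotic normality: jointly, and with independent limits,
\begin{align*}
\sqrt n(\hat{\bm\gamma}^*_{(1)}-\bm\gamma_{(1)})&\tod N(0,\sigma^2\Upsilon_{11}^{-1}),\\
\sqrt{n/h}\,\bm P\bm V\begin{pmatrix}\hat{\bm a}^*-\bm a\\ \hat{\bm\theta}^*-\bm\theta\end{pmatrix}&\tod N(0,\bm P\bm\Sigma\bm P).
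\end{align*}
\item[(c)] Uniqueness: for SCAD and MC+, every sequence of local minimizers of $Q_n^*$ with the rates in Theorem \ref{thm:rate} equals $\hat{\bm\eta}^*$ with probability tending to one.
\end{itemize}
\end{theorem}

For a scalar threshold variable, $\bm P=\diag(I_s,0)$ and part (b) takes the following form.

\begin{corollary}\label{cor}
In Theorem \ref{thm:main} let $d=1$, $A_j=E_{a_j}D_j^2$ and $B_j=E_{a_j}D_j^4$. The variables $\sqrt{n/h}(\hat a_j^*-a_j)$ have independent centered normal limits with variances $\sqrt\pi\sigma^2/A_j+2\pi\Pi B_j/A_j^2$.
\end{corollary}

\section{Comparison with the Original Statement}\label{sec:comp}

\subsection{Conclusions and conditions}

The rates, the sparsity and the asymptotic independence are those asserted by LLJ. So is the law of $\hat{\bm\gamma}^*_{(1)}$: in their notation $V_{11}=2\Upsilon_{11}$, $\Sigma_1=4\sigma^2\Upsilon_{11}$, and $\Gamma_{\lambda_n}=0$ for large $n$. The law of the planes differs in three places.
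\begin{itemize}
\item The factor $1/(nh)$ in their $\Sigma_2$ and $\Sigma_3$ must be deleted.
\item Their $\tilde{\bm V}$ equals $\bm P\bm V/\sqrt2$. Its constant $2\int\phi^2$ accounts for the squared gradient of the residual. The residual times its own second derivative is of the same order, and raises the constant to $2\phi(0)$.
\item Their $\bm\Omega$ omits the off-diagonal blocks of $\bm P\bm\Sigma\bm P$.
\end{itemize}

We do not use their eigenvalue Condition 4, compactness of the parameter space, compact support of $W$, concavity of the penalty, or the factor $\log n$ in their condition on $\lambda_n$. On the other hand, we add the following to their Conditions 1--6:
\begin{itemize}
\item[(i)] $nh\to\infty$;
\item[(ii)] the assumptions on the moments of $\epsilon$ hold given $(\X,\Z)$ jointly;
\item[(iii)] $\|\X\|^2+\|\Z\|^2$ satisfies Condition \ref{c:mom}(a) in place of $M$, as it does if their moment bound on the covariates also holds given $W=w$, uniformly in $w\in\mathcal N$;
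\item[(iv)] $E\{D_j^4(1+\|\Z\|^2)\}<\infty$, and $\bm V$ is positive definite on the range of $\bm P$.
\end{itemize}
Examples 2--4 below show that none of (i)--(iii) can simply be omitted. Item (iv) makes the limit finite and nondegenerate. Their covariance is built from conditional versions of these moments, and their conditions allow $f_W$ to vanish around $a_j$, in which case $a_j$ is not identified.

Nothing else is added, provided $\bm\eta$ is understood to be an interior point and the bound in their Condition 5 to be uniform. Indeed, $\Upsilon$ is positive definite because they assume that $E(\X\X^\tr\mid\Z)>0$ and that each group has positive probability. Only Condition \ref{c:mom} remains to be checked. For $R=D_j^2$, $\Z D_j^2$ and $\Z\Z^\tr D_j^2$, they assume that $f_{W|R}$ has a bounded second derivative. Such a density is bounded and Lipschitz, so $E_wg(R)=E\{g(R)f_{W|R}(w)\}$ is Lipschitz in $w$ and at most $CE|g(R)|$. With (iii) and (iv), this gives all of Condition \ref{c:mom} except continuity of $E_w(\Z D_j^4)=w^{-1}E_w(\Z\Z^\tr D_j^4)\bm\theta$, which follows if $a_j\ne0$. Finally, on $\{D_j\neq0\}$ the vector $R=\Z D_j^2$ determines the sign of $W$, so the continuous density $f_{W|R}$ vanishes at $0$. Thus $a_j=0$ would give $E_{a_j}D_j^2=0$, contrary to (iv).

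\subsection{Examples}

Start from $s=p=d=1$, $\beta=\delta_1=1$ and the SCAD penalty with $\nu$ large. Let $W$, $X$ and $\epsilon\sim N(0,1)$ be independent. Let $W$ have a smooth density supported in $[1,2]$ and positive at its median $a$, which is the threshold. Let $\log X$ have density $g\propto\cosh^{-10}$. Given $W^kX^2=v$, the density of $W$ is proportional to $f_W(w)g\{(\log v-k\log w)/2\}$. Since $\log g$ has bounded first and second derivatives, Condition 5 of LLJ holds. Each example below satisfies all of their conditions.

\medskip\noindent\textbf{Example 1}: (Covariance) Take $h=n^{-3/4}$, so that our conditions hold too. By Theorem \ref{thm:main}(c), every local minimizer with the stated rates has the limiting variance in Corollary \ref{cor}. This is half the value given by LLJ after $1/(nh)$ is deleted. If instead $\Z=(W,WS)^\tr$ and $\bm\theta=(1,0)^\tr$, with $S$ independent and uniform on $[1,2]$, then the off-diagonal block of $\bm P\bm\Sigma\bm P$ is nonzero.

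\medskip\noindent\textbf{Example 2}: (Small bandwidth) Take $h=n^{-2}$. A local minimizer with the stated rates has $\hat a^*-a=o_p(1/n)$ and solves $\sum_ir_iX_i\phi\{(W_i-\hat a^*)/h\}=0$, where the $r_i$ are its residuals. The two smallest values of $n|W_i-a|$ converge jointly in law to distinct positive variables. Hence, with probability tending to one, the kernel weight of the nearest observation exceeds every other weight by a factor $e^n$. For that observation $r_iX_i=\epsilon_iX_i+o_p(1)$, whereas $\sum_i|r_iX_i|=O_p(n)$. The equation therefore fails, and no such local minimizer exists.

\medskip\noindent\textbf{Example 3}: (Errors) Multiply $X$ by an independent symmetric sign $S$ and put $\epsilon=S\sgn(W-a)$. Then $\epsilon$ is independent of $W$ and $E(\epsilon\mid X)=0$, but $E\{X\epsilon\ind(W>a)\}>0$. The normal equation for $\delta_1$ has no consistent solution.

\medskip\noindent\textbf{Example 4}: (Moments near the threshold) Take $h=n^{-3/5}$ and add the regressor $X'=(W-a)^{-1/3}\ind(W>a)+N$, where $N$ is independent standard normal. Give it baseline coefficient $1$ and no jump, and put $t_i=(W_i-a)/h$. At any estimator with the stated rates, the normal equation for this baseline coefficient reads
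\[
n^{-1/2}\sum_iX_i'X_i\{\kappa(t_i)+o_p(1)e^{-|t_i|}\}=O_p(1),
\]
with the $o_p(1)$ uniform in $i$. The part containing $\kappa$ has bounded variance and a mean of exact order $\sqrt n\,h^{2/3}=n^{1/10}$. The other part is $o_p(n^{1/10})$. So this equation fails as well.

\section{Discussion}\label{sec:dis}

Like the theorem of LLJ, our results concern local minimizers in fixed dimension. They do not show that an algorithm finds the right local minimum, or that this minimum is global. They remain valid when $s$ is replaced by any $\hat s$ with $P(\hat s=s)\to1$. Consistency of the particular $\hat s$ proposed by LLJ is a separate statement, their Theorem 1, which we neither use nor prove.

\appendix
\section{Proofs of Theorems}

Ignore the norm constraint for now, and use the coordinates $\x=(\bm u,\bm v)$ given by
\[
\bar{\bm\gamma}=\bm\gamma+\bm u/\sqrt n,\qquad
(\bar{\bm a},\bar{\bm\theta})=(\bm a,\bm\theta)+\sqrt{h/n}\,\bm v,
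\]
where $\bm u$ has blocks $\bm u_0,\dots,\bm u_s\in\mathbb R^p$. Put $t_j=(W-a_j)/h$ and $\tau_j=t_j+\U_j^\tr\bm v/\sqrt{nh}$. The residual of one observation is
\[
r(\x)=Y-\X^\tr\Big(\bm\beta+\frac{\bm u_0}{\sqrt n}\Big)-\sum_{j=1}^s\Big(D_j+\frac{\X^\tr\bm u_j}{\sqrt n}\Big)\Phi(\tau_j).
\]
Thus $r(\bm0)=\epsilon+b$ with $b=\sum_jD_j\kappa(t_j)$. A subscript $i$ denotes the copy for the $i$th observation, so that $nL_n^*=F_n(\x):=\sum_ir_i(\x)^2$. We may assume $h\le1$.

\subsection{The envelope}

Define
\[
\ell=\sqrt M\,\Big(\frac1{\sqrt n}+\frac1{\sqrt{nh}}\sum_{j=1}^s\frac1{1+|t_j|}\Big),
\qquad \zeta=(1+|\epsilon|)\,\ell .
\]
The weight $(1+|t|)^{-1}$ decays slowly enough to keep distant observations away from the moving planes, and fast enough to be square integrable.

\begin{lemma}\label{lem:env}
{\upshape(a)} If $\|\x\|\zeta\le1/2$, then $\|\nabla^k(r^2)(\x)\|\le C\zeta^k$ for $k=2,3$.

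{\upshape(b)} $nE\zeta^2=O(1)$, and $nE\{\zeta^2\ind(\zeta>\alpha)\}\to0$ for every $\alpha>0$.
\end{lemma}

\begin{proof}
(a) Since $\Delta\|\U_j\|\le\sqrt M$, we have $\|\U_j\|/\sqrt{nh}\le(1+|t_j|)\ell/\Delta$. Hence $|\tau_j-t_j|\le(1+|t_j|)/2$, and so $1+|t_j|\le2(1+|\tau_j|)$. As $(1+|\tau|)^k\Phi^{(k)}(\tau)$ is bounded,
\[
\|\nabla^k\Phi(\tau_j)\|\le C(\ell/\Delta)^k,\qquad 0\le k\le3 .
\]
The affine factor $D_j+\X^\tr\bm u_j/\sqrt n$ is bounded by $\Delta$, and its gradient by $\|\X\|/\sqrt n\le\ell$. The product rule gives $\|\nabla^kr\|\le C\Delta(\ell/\Delta)^k$ for $k=1,2,3$. In particular $|r(\x)|\le|r(\bm0)|+C\ell\|\x\|\le C(1+|\epsilon|)\Delta$. A second use of the product rule gives
\[
\|\nabla^k(r^2)\|\le C(1+|\epsilon|)\Delta^2(\ell/\Delta)^k\le C\zeta^k,\qquad k=2,3 .
\]

(b) For $K\ge1$ put $M_K=\min(M,M^2/K)$ and $\omega(K)=EM_K+\sup_{w\in\mathcal N}E_wM_K$. Since $M_K\le M/\sqrt K+M\ind(M>\sqrt K)$, Condition \ref{c:mom}(a) shows that $\omega(K)$ is finite and tends to $0$ as $K\to\infty$. Substitute $w=a_j+ht$ on $\{W\in\mathcal N\}$, and use $|t_j|\ge c/h$ elsewhere, to get
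\[
h^{-1}E\{M_K(1+|t_j|)^{-2}\}\le2\sup_{w\in\mathcal N}E_wM_K+ChEM_K .
\]
Therefore $nE\{\ell^2\min(1,M/K)\}\le C\omega(K)$. As $M\ge1$, taking $K=1$ gives $nE\zeta^2\le CnE\ell^2=O(1)$. Also $\ell^2\le CM/(nh)$, so Condition \ref{c:err} gives
\[
nE\min(\zeta^2,\zeta^4)\le CnE\min(\ell^2,\ell^4)\le C\omega(nh)\to0 .
\]
Finally, $\zeta^2\ind(\zeta>\alpha)\le\max(1,\alpha^{-2})\min(\zeta^2,\zeta^4)$.
\end{proof}

\subsection{The quadratic limit}

We use the Lindeberg--Feller theorem in the following form \citep[Proposition 2.27]{vdv1998}. For each $n$, let $\bm\xi_1,\dots,\bm\xi_n$ be independent copies of a random vector $\bm\xi$ depending on $n$. Suppose that $nE\bm\xi\to0$, $nE\bm\xi\bm\xi^\tr\to\bm S$, and $nE\{\|\bm\xi\|^2\ind(\|\bm\xi\|>\alpha)\}\to0$ for all $\alpha>0$. Then $\sum_i\bm\xi_i\tod N(0,\bm S)$.

\begin{lemma}\label{lem:quad}
Let $\bm H=\diag(2\Upsilon,\bm V)$. For every fixed $K$,
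\[
\nabla F_n(\bm0)\tod N\{0,\diag(4\sigma^2\Upsilon,\bm\Sigma)\},\qquad
\sup_{\|\x\|\le K}\|\nabla^2F_n(\x)-\bm H\|=o_p(1).
\]
\end{lemma}

\begin{proof}
{\sl Step 1: Kernel integrals.} Let $|R|\le CM$ and $|g(t)|\le Ce^{-|t|}$. The substitution used above gives
\begin{equation}\label{eq:ker}
h^{-1}E\{Rg(t_j)\}=\int_{a_j+ht\in\mathcal N}g(t)\,E_{a_j+ht}R\,dt+O(h)=O(1).
\end{equation}
If $E_wR$ is continuous at $a_j$, this tends to $E_{a_j}R\int g$. If $E_wR=E_{a_j}R+O(|w-a_j|)$, the error is $O(h)$. An extra factor bounded by $Ce^{-|t_k|}$, with $k\ne j$, makes the left side $O(h)$, because $\max(|t_j|,|t_k|)\ge c/h$ implies $e^{-|t_j|-|t_k|}\le Ch(e^{-|t_j|}+e^{-|t_k|})$. So terms that mix different thresholds are negligible.

Put $\T=\sum_jD_j\phi(t_j)\U_j$ and $\dot\T=\sum_jD_j\phi'(t_j)\U_j\U_j^\tr$. Expanding the products and using Condition \ref{c:mom}(b), we obtain
\begin{align}
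h^{-1}E(b\T)&=O(h),\label{eq:m1}\\
h^{-1}E\{(\sigma^2+b^2)\T\T^\tr\}&\to\sum_j\Big(\sigma^2\bm A_j\int\phi^2+\Pi\bm B_j\Big)=\bm\Sigma/4,\label{eq:m2}\\
h^{-1}E(\T\T^\tr-b\dot\T)&\to\sum_j\bm A_j\int(\phi^2-\kappa\phi')=\bm V/2.\label{eq:m3}
\end{align}
In \eqref{eq:m1} we used that $\kappa\phi$ is odd and that $-D_j^2\U_j$ is a column of $D_j^2\U_j\U_j^\tr$. In \eqref{eq:m3}, the integrand equals $-(\kappa\phi)'$ away from $0$, so the integral is the jump of $\kappa\phi$ at $0$, namely $\phi(0)$.

{\sl Step 2: The gradient.} Let $\XX_h$ stack $\X,\X\Phi(t_1),\dots,\X\Phi(t_s)$. By dominated convergence, $E\XX_h\XX_h^\tr\to\Upsilon$. Since $-\nabla r(\bm0)=(\XX_h/\sqrt n,\T/\sqrt{nh})$,
\[
-\tfrac12\nabla(r^2)(\bm0)=\bm\xi+\Big(\frac{b\XX_h}{\sqrt n},\bm0\Big),\qquad
\bm\xi=\Big(\frac{\epsilon\XX_h}{\sqrt n},\frac{(\epsilon+b)\T}{\sqrt{nh}}\Big).
\]
By \eqref{eq:ker}, $E\sum_i\|b_i\XX_{h,i}\|/\sqrt n=O(\sqrt n\,h)\to0$, so only $\bm\xi$ matters. By \eqref{eq:m1}, $nE\bm\xi=O(\sqrt{nh^3})\to0$. The off-diagonal block of $nE\bm\xi\bm\xi^\tr$ is $\sigma^2h^{-1/2}E\XX_h\T^\tr$. This is $O(\sqrt h)$ by \eqref{eq:ker}, because $\|\X\|\Delta\|\U_j\|\le M$. With \eqref{eq:m2}, we get $nE\bm\xi\bm\xi^\tr\to\diag(\sigma^2\Upsilon,\bm\Sigma/4)$. Finally $\Delta^2\|\U_j\|\le\sqrt M$ gives $\|\bm\xi\|\le C\zeta$, so Lemma \ref{lem:env}(b) supplies Lindeberg's condition. The first assertion follows.

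{\sl Step 3: The Hessian.} By Condition \ref{c:err},
\[
\tfrac12E\nabla^2F_n(\bm0)=nE\{\nabla r(\bm0)\nabla r(\bm0)^\tr+b\nabla^2r(\bm0)\}.
\]
The diagonal blocks are $E\XX_h\XX_h^\tr$ and the left side of \eqref{eq:m3}. The off-diagonal block has norm at most $Ch^{-1/2}\sum_jE\{M\phi(t_j)\}=O(\sqrt h)$. Hence $E\nabla^2F_n(\bm0)\to\bm H$.

The summands of $\nabla^2F_n(\bm0)$ are bounded by $C\zeta_i^2$. Split them at $\zeta_i=\alpha$, and bound the variance of one part and the mean norm of the other:
\[
E\|\nabla^2F_n(\bm0)-E\nabla^2F_n(\bm0)\|\le C\alpha(nE\zeta^2)^{1/2}+CnE\{\zeta^2\ind(\zeta>\alpha)\}.
\]
Letting $n\to\infty$ and then $\alpha\to0$ gives $\nabla^2F_n(\bm0)=\bm H+o_p(1)$. By Lemma \ref{lem:env}(b) and Markov's inequality, $\max_i\zeta_i=o_p(1)$ and $\sum_i\zeta_i^2=O_p(1)$. So, with probability tending to one, Lemma \ref{lem:env}(a) applies to every observation on $\|\x\|\le K$, and
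\[
\sup_{\|\x\|\le K}\|\nabla^3F_n(\x)\|\le C\max_i\zeta_i\sum_i\zeta_i^2=o_p(1).
\]
The mean value inequality completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:rate} and \ref{thm:main}}

We now impose the norm constraint. Let $\mathcal T=\{(\bm u,\bm v):\bm P\bm v=\bm v\}$. For $\y\in\mathcal T$, the last $d$ coordinates form a vector $\bm v_\theta$ orthogonal to $\bm\theta$. Define $\psi_n(\y)$ by adding to $\bm v_\theta$ the vector
\[
\sqrt{n/h}\,\big\{(1-h\|\bm v_\theta\|^2/n)^{1/2}-1\big\}\bm\theta .
\]
Then $\psi_n$ is a chart for the parameters with $\|\bar{\bm\theta}\|=1$ and $\bar{\bm\theta}^\tr\bm\theta>0$. The added vector and its first two derivatives tend to zero uniformly on bounded sets, and the vector and its first derivative vanish at $\bm0$.

Put $G_n=F_n\circ\psi_n$. By Lemma \ref{lem:quad}, $\nabla F_n=O_p(1)$ uniformly on bounded sets. The chain rule therefore gives
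\[
\bm g_n:=\nabla G_n(\bm0)=\diag(I,\bm P)\nabla F_n(\bm0),\qquad
\nabla^2G_n=\bm H_0+o_p(1)
\]
uniformly on bounded sets, where $\bm H_0=\diag(2\Upsilon,\bm P\bm V\bm P)$ is positive definite on $\mathcal T$. The convergence remains uniform on $\mathcal B_n=\{\y\in\mathcal T:\|\y\|\le K_n\}$ if $K_n\to\infty$ slowly enough, and we take $K_n=o(\sqrt n)$. From here on, statements are understood to hold with probability tending to one. Uniformly in $\y,\y'\in\mathcal B_n$,
\begin{align}
G_n(\y')&\ge G_n(\y)+\nabla G_n(\y)^\tr(\y'-\y)+c\|\y'-\y\|^2,\label{eq:cvx}\\
\nabla G_n(\y)&=\bm g_n+\bm H_0\y+o_p(1)\|\y\|.\label{eq:lin}
\end{align}
On $\mathcal B_n$ we have $|\bar\gamma_k|>\nu\lambda_n$ for all $k\in\mathcal G$ and large $n$. Thus, up to an additive constant,
\[
nQ_n^*=G_n+J_n,\qquad J_n(\y)=n\sum_{k\notin\mathcal G}p_{\lambda_n}(|u_k|/\sqrt n)\ge0=J_n(\bm0),
\]
where $u_k$ is the $k$th scalar coordinate of $\bm u$.

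\begin{proof}[Proof of Theorem \ref{thm:rate}]
A minimizer $\y$ of $G_n+J_n$ over the compact set $\mathcal B_n$ satisfies $G_n(\y)\le G_n(\bm0)$. By \eqref{eq:cvx}, $\|\y\|\le\|\bm g_n\|/c=O_p(1)$. So $\y$ is interior to $\mathcal B_n$ and gives a local minimizer with the stated rates. For $L_n^*$, omit $J_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $\hat\y=(\hat{\bm u},\hat{\bm v})$ minimize $G_n$ over $\mathcal B_n\cap\{\bm u_{(2)}=\bm0\}$. As above, $\hat\y$ is $O_p(1)$ and interior. Hence $\nabla G_n(\hat\y)$ vanishes outside the coordinates $\bm u_{(2)}$, and it is $O_p(1)$ by \eqref{eq:lin}. For $\y$ sufficiently near $\hat\y$, Condition \ref{c:pen} gives $J_n(\y)\ge\frac12\sqrt n\lambda_n\sum_{k\notin\mathcal G}|u_k|$. By \eqref{eq:cvx},
\[
(G_n+J_n)(\y)-(G_n+J_n)(\hat\y)\ge\Big(\tfrac12\sqrt n\lambda_n-\|\nabla G_n(\hat\y)\|\Big)\sum_{k\notin\mathcal G}|u_k|\ge0 .
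\]
So $\hat\y$ gives a local minimizer $\hat{\bm\eta}^*$ of $Q_n^*$ with the rates in Theorem \ref{thm:rate} and with $\hat{\bm\gamma}^*_{(2)}=\bm0$.

(b) By \eqref{eq:lin}, the vanishing coordinates of $\nabla G_n(\hat\y)$ give
\[
\begin{pmatrix}2\Upsilon_{11}\hat{\bm u}_{(1)}\\ \bm P\bm V\hat{\bm v}\end{pmatrix}
=-\begin{pmatrix}\nabla_{\bm u_{(1)}}F_n(\bm0)\\ \bm P\nabla_{\bm v}F_n(\bm0)\end{pmatrix}+o_p(1).
\]
By Lemma \ref{lem:quad}, the right side converges in law to $N\{0,\diag(4\sigma^2\Upsilon_{11},\bm P\bm\Sigma\bm P)\}$. The rescaled error of $\hat{\bm\eta}^*$ is $\psi_n(\hat\y)=\hat\y+o_p(1)$. This proves both limits and their independence.

(c) Another local minimizer with the same rates corresponds to a point $\y=O_p(1)$ interior to $\mathcal B_n$. For SCAD and MC+, $p_\lambda'\ge\lambda/2$ on an interval $(0,c\lambda]$, and here $|u_k|/\sqrt n=o_p(\lambda_n)$. If $u_k\ne0$ for some $k\notin\mathcal G$, then $|\partial J_n/\partial u_k|\ge\sqrt n\lambda_n/2$, while $\nabla G_n(\y)=O_p(1)$. This contradicts stationarity. Hence $\bm u_{(2)}=\bm0$, and $\y$ is a local minimizer of $G_n$ on $\mathcal B_n\cap\{\bm u_{(2)}=\bm0\}$. By \eqref{eq:cvx}, the only such point is $\hat\y$.
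\end{proof}

\begin{thebibliography}{99}

\bibitem[Fan et~al.(2017)]{fan2017}
Fan, A., R. Song, and W. Lu (2017). Change-plane analysis for subgroup detection and sample size calculation. {\em Journal of the American Statistical Association} 112, 769--778.

\bibitem[Fan and Li(2001)]{fanli2001}
Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\em Journal of the American Statistical Association} 96, 1348--1360.

\bibitem[Fan and Lv(2011)]{fanlv2011}
Fan, J. and J. Lv (2011). Nonconcave penalized likelihood with NP-dimensionality. {\em IEEE Transactions on Information Theory} 57, 5467--5484.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
Hjort, N.~L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Technical report, available as arXiv:1107.3806.

\bibitem[Horowitz(1992)]{horowitz1992}
Horowitz, J.~L. (1992). A smoothed maximum score estimator for the binary response model. {\em Econometrica} 60, 505--531.

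\bibitem[Kang et~al.(2022)]{kang2022}
Kang, C., H. Cho, R. Song, M. Banerjee, E.~B. Laber, and M.~R. Kosorok (2022). Inference for change-plane regression. arXiv:2206.06140.

\bibitem[Li et~al.(2018)]{llj2018}
Li, J., Y. Li, and B. Jin (2018). Multi-threshold change plane model: Estimation theory and applications in subgroup identification. arXiv:1808.00647.

\bibitem[Mukherjee et~al.(2020)]{mukherjee2020}
Mukherjee, D., M. Banerjee, D. Mukherjee, and Y. Ritov (2020). Asymptotic normality of a linear threshold estimator in fixed dimension with near-optimal rate. arXiv:2001.06955.

\bibitem[Ohnishi and Li(2026)]{ohnishi2026}
Ohnishi, Y. and F. Li (2026). Bayesian change-plane regression. arXiv:2604.23851.

\bibitem[Ostrovskii and Bach(2018)]{ostrovskii2018}
Ostrovskii, D. and F. Bach (2018). Finite-sample analysis of M-estimators using self-concordance. arXiv:1810.06838.

\bibitem[Seo and Linton(2007)]{seo2007}
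Seo, M.~H. and O. Linton (2007). A smoothed least squares estimator for threshold regression models. {\em Journal of Econometrics} 141, 704--735.

\bibitem[Takeishi(2021)]{takeishi2021}
Takeishi, S. (2021). Asymptotic properties of the maximum smoothed partial likelihood estimator in the change-plane Cox model. arXiv:2109.14474.

\bibitem[van~der Vaart(1998)]{vdv1998}
van~der Vaart, A.~W. (1998). {\em Asymptotic Statistics}. Cambridge University Press.

\bibitem[Zhang(2010)]{zhang2010}
Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. {\em Annals of Statistics} 38, 894--942.

\end{thebibliography}

\end{document}
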